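\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\price}{\operatorname{price}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\calP}{\mathcal P}
\newcommand{\calQ}{\mathcal Q}
\newcommand{\calR}{\mathcal R}

\title{Hierarchical Correlation Clustering with Cannot-Links\\ via Suspension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
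Correlation clustering with cannot-links has a $(2+\varepsilon)$-approximation, and hierarchical correlation clustering without constraints has a constant-factor approximation. For their combination, the best known ratio was $O(\log n\log\log n)$. We give a randomized polynomial-time $O(\min\{\log\ell,\log\log n\})$-approximation for instances with $n$ vertices, $\ell$ arbitrarily weighted levels, cannot-links, and no must-links.

Under the Small Set Expansion Hypothesis, the dependence on $\ell$ is nearly optimal. For every large fixed $\ell$, it is NP-hard to achieve a ratio of $c\log\ell/(\log\log\ell)^2$, where $c>0$ is an absolute constant, even if every negative pair is a cannot-link. The same hypothesis therefore rules out a constant-factor approximation for the $\ell_1$-closest ultrametric that dominates a given distance matrix. Unconditionally, the standard LP has integrality gap $\Omega(\log\log n/\log\log\log n)$ in the presence of cannot-links.

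The first stage of our algorithm is a linkage rule applied to LP distances. On instances without constraints it is a deterministic $12$-approximation, improving the ratio $25.7846$ for hierarchical correlation clustering and for $\ell_1$ ultrametric fitting.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Hierarchical correlation clustering takes $\ell$ complete signed graphs on a common set $V$ of $n$ vertices. Level $t\in[\ell]$ has a weight $\delta_t\ge0$ and a set $E_t^+$ of positive pairs; its other pairs, $E_t^-$, are negative. A \emph{hierarchy} is a sequence $\calP=(\calP_1,\dots,\calP_\ell)$ of partitions of $V$ in which each $\calP_t$ refines $\calP_{t+1}$. We seek a hierarchy minimizing
\[
 \cost(\calP)=\sum_{t=1}^{\ell}\delta_t\Bigl(\sum_{uv\in E_t^+}\ind[u\not\sim_{\calP_t}v]+\sum_{uv\in E_t^-}\ind[u\sim_{\calP_t}v]\Bigr).
\]

An instance with \emph{cannot-links} also has a set $H_t$ of pairs for each level, and a hierarchy is feasible if every $\calP_t$ separates all pairs in $H_t$. A pair separated at one level is separated at all lower levels, so we assume $H_1\supseteq\dots\supseteq H_\ell$. The case in which $H_t=E_t^-$ for all $t$ is \emph{hierarchical cluster deletion}. Instances have no must-links unless we say otherwise.

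With one level, the problem is well understood. Cao and Xu~\cite{cao-xu} gave a $(2+\varepsilon)$-approximation, even with must-links. Under the Unique Games Conjecture, no constant below two is possible~\cite{adriaens,azizeddin,cao-xu}. With many levels and no constraints, Cohen-Addad et al.~\cite{cdkpt} obtained the first constant ratio, and An et al.~\cite{an} lowered it to $25.7846$. With many levels and cannot-links, we know of no improvement on the ratio $O(\log n\log\log n)$ given by the LP rounding of Ailon and Charikar~\cite{ailon-charikar}. Azizeddin et al.~\cite{azizeddin} point to constrained hierarchies as an unresolved case. We reduce the ratio exponentially.

\begin{theorem}\label{thm:main}
There is a randomized polynomial-time algorithm that, given an instance with cannot-links, $n$ vertices, and $\ell$ levels, returns a feasible hierarchy of expected cost
\[
 O\bigl(\log(2+\min\{\ell,\log n\})\bigr)\cdot\OPT .
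\]
\end{theorem}

Since cannot-links and hierarchies each cost only a constant factor, one might expect a constant here as well. Under the Small Set Expansion Hypothesis (SSEH)~\cite{raghavendra-steurer}, no constant is possible, and the ratio $O(\log\ell)$ is optimal up to a factor $O((\log\log\ell)^2)$.

\begin{theorem}\label{thm:hard}
There is a constant $c>0$ with the following property. Assuming the SSEH, for every sufficiently large fixed $\ell$, it is NP-hard to approximate hierarchical cluster deletion with at most $\ell$ levels within $c\log\ell/(\log\log\ell)^2$. The level weights are part of the input.
\end{theorem}

For the dependence on $n$, we prove an unconditional lower bound against the standard relaxation~\eqref{eq:lp}.

\begin{theorem}\label{thm:gap}
For infinitely many $n$, the standard LP has integrality gap $\Omega(\log\log n/\log\log\log n)$ on hierarchical cluster deletion.
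\end{theorem}

\paragraph{Our techniques.}
The algorithm first builds a hierarchy that ignores the cannot-links, and then refines it. The first stage repeatedly merges two clusters whose root-mean-square LP distance is at most $1/4$. This rule already improves the best known ratio for the unconstrained problem.

\begin{theorem}\label{thm:linkage}
Hierarchical correlation clustering without constraints has a deterministic polynomial-time $12$-approximation. The guarantee holds at each level separately, relative to any feasible solution of the standard LP.
\end{theorem}

For the second stage we introduce \emph{suspension}, which keeps a cluster out of the larger clusters containing it until a specified level. Up to a factor of eight, every refinement of a hierarchy is described by a set of suspensions with additive prices. Refinement thus becomes a covering problem. Theorems~\ref{thm:main}--\ref{thm:gap} all follow from upper and lower bounds for this covering problem.

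\paragraph{Fitting ultrametrics.}
Given distances $d_{uv}$ and lower bounds $b_{uv}$, consider finding an ultrametric $U\ge b$ that minimizes $\sum_{uv}|U_{uv}-d_{uv}|$. The translation to hierarchies is standard~\cite{ailon-charikar,cdkpt}. List zero and all input values as $0=a_0<\dots<a_\ell$, and put
\[
 \delta_t=a_t-a_{t-1},\qquad E_t^+=\{uv:d_{uv}<a_t\},\qquad H_t=\{uv:b_{uv}\ge a_t\}.
\]
A feasible hierarchy gives the ultrametric $U_{uv}=\sum_t\delta_t\ind[u\not\sim_{\calP_t}v]$, whose error equals its cost. Conversely, cutting a feasible ultrametric at the best threshold in each interval $[a_{t-1},a_t)$ gives a feasible hierarchy of no larger cost. The case $b=d$ is hierarchical cluster deletion; for the reverse translation take $d_{uv}=1+\sum_t\delta_t\ind[uv\in H_t]$.

\begin{corollary}
Fitting an ultrametric in the $\ell_1$ norm has a deterministic $12$-approximation without bounds, and a randomized $O(\log\log n)$-approximation with arbitrary lower bounds. Assuming the SSEH, it is NP-hard to approximate within any constant when the ultrametric must dominate the input.
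\end{corollary}

\paragraph{Related work.}
Van Zuylen and Williamson~\cite{zuylen} introduced constrained correlation clustering. Farach, Kannan, and Warnow~\cite{farach} studied ultrametric fitting with bounds on the distances and solved it for maximum error. Counting the changed distances gives a different objective, which has a $5$-approximation without constraints~\cite{charikar-gao}.

Several of our tools come from other areas. The analysis of linkage follows the Bellman-function approach to the John--Nirenberg inequality~\cite{slavin}. Our covering problem resembles priority covering on trees~\cite{chakrabarty}. Assigning each demand to one endpoint by an LP threshold is familiar from multicut in trees~\cite{golovin,levin}. The rounding is the quasi-uniform sampling of Varadarajan~\cite{varadarajan} and Chan et al.~\cite{chan}; our part is the bound on the number of witnesses that makes it apply. Our lower-bound instance is similar in spirit to the rectangle systems of Pach and Tardos~\cite{pach-tardos}. The hardness reduction starts from a theorem of Manurangsi~\cite{manurangsi}.

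\section{Overview of techniques and main ideas}\label{sec:overview}

\subsection{Linkage on LP distances}

The standard LP has a separation variable $x^t_{uv}$ for each pair and level, with $x^t_{uu}=0$:
\begin{equation}\label{eq:lp}
\begin{aligned}
 \min\quad&\sum_t\delta_t\Bigl(\sum_{uv\in E_t^+}x^t_{uv}+\sum_{uv\in E_t^-}(1-x^t_{uv})\Bigr)\\
 \text{subject to}\quad&0\le x^t_{uv}\le1,\qquad x^t_{uv}\le x^t_{uw}+x^t_{wv},\qquad x^{t+1}_{uv}\le x^t_{uv},\\
 &x^t_{uv}=1\qquad(uv\in H_t).
\end{aligned}
\end{equation}
A bottom-up algorithm makes one decision for all pairs between two existing clusters. This is expensive if those pairs have distances near both zero and one, with few in between, because the LP may then pay almost nothing. We show that this cannot happen when both clusters were built by merges of small mean squared distance.

Linkage gives no bound on the diameter of a cluster, so it may join a few cannot-link pairs. Separating them can break up clusters at lower levels, whose weights may be far larger.

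\subsection{Suspensions}\label{sec:overview-susp}

Fix a hierarchy $\calR$, and let $\calR_0$ consist of singletons. A \emph{node} is a pair $(A,s)$ with $0\le s\le\ell$ and $A\in\calR_s$. The nodes form a forest under containment. Write $\calR_t(u)$ and $\calR_t(A)$ for the level-$t$ cluster containing $u$ or $A$.

A hierarchy $\calQ$ \emph{refines} $\calR$ if each $\calQ_t$ refines $\calR_t$. Its \emph{loss} is
\[
 \loss(\calQ)=\sum_t\delta_t\,\bigl|\{uv:u\sim_{\calR_t}v,\ u\not\sim_{\calQ_t}v\}\bigr|.
\]

\begin{definition}[Suspension]
A \emph{suspension} $(A,s,T)$ consists of a node $(A,s)$ and a \emph{deadline} $T$ with $s<T\le\ell$. It \emph{covers} the pairs $(u,t)$ with $u\in A$ and $s<t\le T$. Its price is
\[
 |A|\sum_{t=s+1}^{T}\delta_t\,|\calR_t(A)|.
\]
For a set $F$ of suspensions, $\price(F)$ is the sum of the prices. The \emph{core} of a node $(S,t)$ is the set of $u\in S$ for which no member of $F$ covers $(u,t)$.
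\end{definition}

The cores will be the clusters of the refinement. They respect the cannot-links if
\begin{equation}\label{eq:cover}
 F\text{ covers }(u,t)\text{ or }(v,t)\qquad\text{whenever }uv\in H_t\text{ and }\calR_t(u)=\calR_t(v).
\end{equation}

\subsection{Where the logarithm comes from}

As the level increases, the cluster of a vertex passes through at most $\log_2n+1$ size scales. Within one scale, the forest consists of paths, on which covering is easy. Sampling loses the logarithm of the number of scales, and this gives $\log\log n$.

For the lower bound, think of the levels as time. A vertex is a word, and its cluster at time $t$ is determined by the letters that lie in the future. A few letters are marked, and each mark remains active for a fixed interval. We require a vertex to be suspended whenever $m$ of its marks are active. A fractional solution assigns $1/m$ to each mark. An integral solution has no comparable option. A suspension that starts late cannot depend on the earlier marks, and one that starts early must pay for the whole time until its deadline. We show that a constant fraction of all vertex--time pairs must be covered.

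\begin{figure}[ht]
\centering
\begin{minipage}{.85\linewidth}
\hrule\medskip\small
\begin{enumerate}
\item Solve~\eqref{eq:lp} without the cannot-links, and obtain $\calR$ by linkage.
\item Solve the LP relaxation of~\eqref{eq:cover} over the suspensions of $\calR$.
\item Round the solution to a set $F$ by repeated sampling.
\item At each level $t$, output the maximal nonempty cores of levels at most $t$.
\end{enumerate}
\hrule
\end{minipage}
\caption{The algorithm of Theorem~\ref{thm:main}.}\label{fig:outline}
\end{figure}

\paragraph{Organization.}
Section~\ref{sec:linkage} analyzes linkage, and Section~\ref{sec:susp} relates refinements to suspensions. Section~\ref{sec:rounding} completes the analysis of the algorithm in Figure~\ref{fig:outline}. Section~\ref{sec:hardness} proves both lower bounds. Section~\ref{sec:remarks} discusses must-links and open questions.

\section{Preclustering by linkage}\label{sec:linkage}

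Take a feasible solution of~\eqref{eq:lp} without cannot-links, and start from singletons. For $t=1,\dots,\ell$, merge two current clusters $A,B$ as long as some such pair satisfies
\[
 \frac1{|A||B|}\sum_{u\in A,\,v\in B}(x^t_{uv})^2\le\frac1{16}.
\]
Let $\calR_t$ be the partition when no merge applies.

Fix a level $t$ and write $x=x^t$. A \emph{group} is a set that has been a cluster at some moment up to the end of level $t$. Each group other than a singleton was formed from two \emph{halves}. Distances do not increase with the level, so the mean of $x^2$ between the halves is at most $1/16$. By induction,
\begin{equation}\label{eq:spread}
 \E[x_{uu'}^2]\le1/16
\end{equation}
when $u,u'$ are independent uniform vertices of a group. It follows that \eqref{eq:spread} also holds for two independent samples from \emph{any} mixture of the uniform distributions on the two halves.

\begin{lemma}\label{lem:tangent}
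Let $g:V\times V\to[0,\infty)$ be $1$-Lipschitz with respect to $x$ in each argument. Let $A,B$ be groups, and take expectations uniformly over $A\times B$. Then $\Var g\le1/16$. If $\E g\le1/4$, then also $\E g^2\le\frac12\E g$.
\end{lemma}
\begin{proof}
For independent $u,v$ and independent copies $u',v'$, the Efron--Stein inequality~\cite{efron-stein} and \eqref{eq:spread} give
\[
 \Var g\le\tfrac12\E\bigl(g(u,v)-g(u',v)\bigr)^2+\tfrac12\E\bigl(g(u,v)-g(u,v')\bigr)^2\le\tfrac1{16}.
\]
This remains valid if $u$ is drawn from any mixture of the halves of $A$.

We prove the second claim by induction on $|A|+|B|$. It is clear for two singletons. Otherwise, by symmetry, let $A$ have halves $A_1,A_2$, where $g$ has mean at most $1/4$ on $A_1\times B$. The desired inequality is linear in the distribution. If the mean on $A_2\times B$ is also at most $1/4$, we apply induction to both halves.

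If not, some mixture $\nu$ of the halves gives mean exactly $1/4$. Under $\nu$, the variance bound yields $\E g^2\le1/8=\frac12\E g$. The uniform distribution on $A$ is a convex combination of $\nu$ and the uniform distribution on $A_1$, and the inequality holds for both.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linkage}]
Let $c_{uv}$ be the LP cost of $uv$ at level $t$, without the weight $\delta_t$. It equals $x_{uv}$ or $1-x_{uv}$, so $c\ge x(1-x)$. The pairs of $V$ split into blocks $A\times B$, where $A,B$ are either the halves of a group or distinct clusters of $\calR_t$. We show that the fraction of disagreements in each block is at most $12\E c$. Put $\mu=\E x$.

Suppose first that the block is joined. A pair then costs at most $c+x$. Since $\E x^2\le1/16$, we have $\mu\le1/4$, and Lemma~\ref{lem:tangent} gives $\E[x(1-x)]\ge\mu/2$. The mean cost is at most $3\E c$.

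Now suppose that the block is separated. Then $\E x^2>1/16$, and a pair costs at most $c+1-x$. If $\mu\ge3/4$, Lemma~\ref{lem:tangent} with $g=1-x$ again bounds the mean cost by $3\E c$. If $1/4\le\mu\le3/4$, then $\E c\ge\mu(1-\mu)-1/16\ge1/8$, which suffices.

It remains to treat $\mu<1/4$. Here $1/16<\E x^2\le\mu/2$, so $\mu>1/8$. For $\theta\ge0$, put $\psi(\theta)=\E[((x-\theta)^+)^2]$. Lemma~\ref{lem:tangent} with $g=(x-\theta)^+$ gives
\[
 \psi(\theta)\le\tfrac12\E(x-\theta)^+=-\tfrac14\psi'(\theta).
\]
Hence $\psi(\theta)\le e^{-4\theta}\psi(0)\le e^{-4\theta}\mu/2$. Since $(z-1/4)^+\le z^2$,
\[
 \E\bigl(x-\tfrac{13}{24}\bigr)^+\le\psi\bigl(\tfrac7{24}\bigr)\le\tfrac12e^{-7/6}\mu\le\tfrac16\mu .
\]
For either sign, the cost of a separated pair exceeds $12c$ by at most
\[
 \max\{1-12x,\,-12(1-x)\}=1-12x+24\bigl(x-\tfrac{13}{24}\bigr)^+ .
\]
The mean of this expression is at most $1-8\mu<0$. Summing over blocks and levels proves the theorem.
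\end{proof}

\section{Reduction to a covering problem}\label{sec:susp}

In this section $\calR$ is an arbitrary hierarchy. We first turn suspensions into a refinement.

\begin{lemma}\label{lem:to-refinement}
From a set $F$ of suspensions, one can construct in polynomial time a refinement $\calQ$ of $\calR$ with $\loss(\calQ)\le\price(F)$. If $F$ satisfies~\eqref{eq:cover}, then $\calQ$ is feasible.
\end{lemma}
\begin{proof}
Suppose that the cores of $(A,s)$ and $(S,t)$ share a vertex $u$, where $s<t$. Let $v$ be in the first core, and suppose that some member of $F$ covers $(v,t)$. If its node has level below $s$, it also covers $(v,s)$. Otherwise its node contains $A$, and it covers $(u,t)$. Both are impossible, so the first core is contained in the second.

The cores of level zero are the singletons. Thus the maximal nonempty cores of levels at most $t$ form a partition $\calQ_t$, and these partitions form a hierarchy refining $\calR$. Every pair in $S\in\calR_t$ that $\calQ_t$ separates has an endpoint outside the core of $(S,t)$. Therefore
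\[
 \loss(\calQ)\le\sum_{(u,t)\text{ covered}}\delta_t|\calR_t(u)|\le\price(F).
\]
Under~\eqref{eq:cover}, a core of level $s\ge1$ contains no pair of $H_s$, and hence no pair of $H_t$ for $t\ge s$.
\end{proof}

For the converse, we must avoid paying for the same vertex in many nested suspensions. We suspend a cluster only when most of its vertices can be charged for it.

\begin{lemma}\label{lem:to-suspension}
For every refinement $\calQ$ of $\calR$, there is a set $F$ of suspensions with $\price(F)\le8\loss(\calQ)$ such that every core of level $t\ge1$ lies inside one cluster of $\calQ_t$.
\end{lemma}
\begin{proof}
Let $\calQ_0=\calR_0$. For a node $(S,t)$, let $M(S,t)$ be the cluster of $\calQ_t$ containing more than half of $S$, or the empty set if there is none. Say that $u$ is \emph{settled} at level $t$ if $u\in M(\calR_t(u),t)$. Every vertex is settled at level zero.

Consider a node $(A,s)$ with $M(A,s)\ne\varnothing$. The vertices of $M(A,s)$ stay together at higher levels, so at each such level all or none of them are settled. Let $T\le\ell$ be largest such that they are settled at no level in $(s,T]$. If $T>s$, put $(A,s,T)$ in $F$.

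If $u$ is not settled at level $t$, let $s<t$ be the last earlier level at which it is settled. The suspension created at $(\calR_s(u),s)$ covers $(u,t)$. Hence the core of $(S,t)$ lies in $M(S,t)$.

To bound the price, fix $(S,t)$ and consider the members $(A,s,T)$ of $F$ with $A\subseteq S$ and $s<t\le T$. For every vertex of $M(A,s)$, the last settled level up to $t$ is exactly $s$. These sets are therefore pairwise disjoint and avoid $M=M(S,t)$. As $|A|\le2|M(A,s)|$, the node $(S,t)$ contributes at most $2\delta_t|S|\,|S\setminus M|$ to $\price(F)$. Each vertex of $S\setminus M$ is separated by $\calQ_t$ from at least half of $S$. The same node thus contributes at least $\delta_t|S|\,|S\setminus M|/4$ to $\loss(\calQ)$.
\end{proof}

\section{Rounding the covering LP}\label{sec:rounding}

\subsection{Ranges and witnesses}

Put $D=\min\{\ell,\lfloor\log_2n\rfloor\}$. Define the \emph{rank} of a node $(A,s)$ to be $s$ if $D=\ell$, and $\lfloor\log_2|A|\rfloor$ otherwise. Ranks lie in $\{0,\dots,D\}$ and do not decrease toward a root. A node has at most one child of its own rank, so nodes of equal rank form disjoint vertical paths, which we call \emph{chains}.

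Consider a pair $(u,t)$, and let $k$ be the rank of $(\calR_t(u),t)$. The suspensions covering $(u,t)$ split into two \emph{ranges}.
\begin{itemize}
\item The \emph{lower range} consists of all suspensions with deadline at least $t$ whose node contains $u$ and has rank less than $k$.
\item The \emph{upper range} consists of the rest. These are all suspensions with deadline at least $t$ whose node lies in a certain subpath of one chain.
\end{itemize}

There may be too many ranges for a union bound. The next lemma replaces them by subsets of which there are few. Copies in a multiset count as distinct members.

\begin{lemma}\label{lem:witness}
Let $F$ be a multiset of suspensions and $L$ a positive integer. For every range with at least $L$ members in $F$, one can choose in polynomial time a \emph{witness}, consisting of $L$ of these members, and an \emph{owner} in the witness, so that each member of $F$ owns at most $D+L$ distinct witnesses.
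\end{lemma}
\begin{proof}
Order $F$ by deadline, breaking ties in a fixed way. The witness of a range consists of its last $L$ members in this order.

For a lower range, the owner is a member of the witness whose node has the smallest level. The witness then consists of the last $L$ members of $F$ whose node has rank less than $k$ and is the owner's node or an ancestor of it. It is determined by the owner and by $k\in[D]$.

For an upper range, the owner is the first member of the witness in the deadline order. Take the members of $F$ on the owner's chain that do not precede the owner in that order, and list them by the level of their node, again with fixed tie-breaking. The witness is exactly the part of this list on the subpath defining the range. It is thus a run of $L$ consecutive entries containing the owner, and there are at most $L$ such runs.
\end{proof}

\subsection{Sampling}

We now apply quasi-uniform sampling~\cite{chan,varadarajan}, and include the proof for completeness.

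\begin{lemma}\label{lem:sampling}
Let $y$ assign a value in $[0,1]$ to each suspension, and let $Y=\sum_\sigma y_\sigma\price(\sigma)$. In randomized polynomial time, one can find a set of suspensions of expected price $O(\log(2+D))\,Y$ that meets every range of total value at least $1/4$.
\end{lemma}
\begin{proof}
Only ranges of value at least $1/4$ are considered. Let $L_0=D+c_0$ for a large integer constant $c_0$, and let $L_{i+1}=L_i^2$. Let $j$ be the least index for which $L_j$ is at least the number of suspensions. Form $F_j$ from $\lfloor8L_jy_\sigma\rfloor$ copies of each suspension $\sigma$. This multiset has polynomial size, and every range has at least $L_j$ members in it.

We construct $F_{j-1},\dots,F_0$ and buy some suspensions along the way. The invariant is that every range containing no bought suspension has at least $L_i$ members in $F_i$.

Given $F_i$ with $i\ge1$, apply Lemma~\ref{lem:witness} with $L=L_i$. Form $F_{i-1}$ by keeping each member independently with probability $(1+L^{-1/8})L^{-1/2}$. Buy the owner of each witness that retains fewer than $\sqrt L$ members. This maintains the invariant. By the Chernoff bound and $D\le L$, a given member is bought with probability at most
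\[
 2L\exp(-L^{1/4}/4)\le L^{-2}.
\]

Finally, apply Lemma~\ref{lem:witness} to $F_0$ with $L=L_0$. Buy each member independently with probability $3\ln L/L$, and then buy the owner of every witness that was missed. A witness is missed with probability at most $L^{-3}$. All ranges are now met.

Let $Z_i=\E[\price(F_i)]/L_i$. We have $Z_j\le8Y$ and $Z_{i-1}=(1+L_i^{-1/8})Z_i$. Since $\sum_iL_i^{-1/8}=O(1)$, every $Z_i$ is $O(Y)$. The expected price of all purchases is at most
\[
 \sum_{i=1}^{j}\frac{Z_i}{L_i}+\Bigl(3\ln L_0+\frac2{L_0}\Bigr)Z_0=O(\log L_0)\,Y.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Ignore the cannot-links and apply Theorem~\ref{thm:linkage}, obtaining $\calR$ with $\cost(\calR)\le12\OPT$. Let $\calP^*$ be an optimal feasible hierarchy, and let $\calQ^*$ be its levelwise common refinement with $\calR$. Then $\calQ^*$ is feasible. A pair joined by $\calR_t$ and separated by $\calP_t^*$ is a disagreement in one of them, so $\loss(\calQ^*)\le13\OPT$. By Lemma~\ref{lem:to-suspension}, some set of price at most $104\OPT$ satisfies~\eqref{eq:cover}.

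Solve the LP with a variable $y_\sigma\in[0,1]$ for each suspension that minimizes $\sum_\sigma y_\sigma\price(\sigma)$ subject to
\[
 \sum_{\sigma\text{ covers }(u,t)}y_\sigma+\sum_{\sigma\text{ covers }(v,t)}y_\sigma\ge1
 \qquad\bigl(uv\in H_t,\ \calR_t(u)=\calR_t(v)\bigr).
\]
It has at most $n\ell^2$ variables and value at most $104\OPT$. Each left side is a sum over four ranges, one of which has value at least $1/4$. The set returned by Lemma~\ref{lem:sampling} therefore satisfies~\eqref{eq:cover}. Lemma~\ref{lem:to-refinement} converts it into a feasible hierarchy $\calQ$ with
\[
 \E[\cost(\calQ)]\le\cost(\calR)+\E[\loss(\calQ)]=O(\log(2+D))\OPT.\qedhere
\]
\end{proof}

\section{Hardness of approximation}\label{sec:hardness}

Both lower bounds use the same hierarchy, with different cannot-links.

\subsection{A hierarchy of words}

\begin{definition}[Construction]\label{def:words}
Fix $m\ge2$, and put
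\[
 d=4m,\qquad q=32d^2,\qquad \ell=q^{3d}.
\]
Take the complete ordered tree of depth $d$ with $q^3$ children per internal vertex, and number its leaves $1,\dots,\ell$ from left to right. Its vertices other than the root are \emph{positions}. For a tree vertex $\alpha$, let $I_\alpha$ be the interval of leaves below it, and let $f(\alpha)=\min I_\alpha$. The \emph{stack} of $t\in[\ell]$ consists of the $d$ positions $\alpha$ with $t\in I_\alpha$.

Let $\Theta$ be a finite set of \emph{tags}, and let $\Sigma$ be an alphabet in which exactly a $1/d$ fraction of the letters are \emph{marked}. An element of $V$ consists of a tag and one letter for each position. For $t\ge1$, two elements share a cluster of $\calR_t$ if their letters agree at all positions $\alpha$ with $f(\alpha)>t$. These clusters have a common size $n_t$, and we set $\delta_t=1/(\ell n n_t)$.
\end{definition}

With these weights, the price of a suspension equals the fraction of $V\times[\ell]$ that it covers. Within a cluster of $\calR_t$, the tag and the letters on the stack of $t$ are independent and uniform. A random vertex thus has one mark on the stack in expectation. Call $u$ \emph{heavy at $t$} if it has at least $m$ marks on the stack of $t$.

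Heavy pairs are rare, but suspensions cannot single them out.

\begin{lemma}\label{lem:heavy}
If a set of suspensions covers every pair $(u,t)$ with $u$ heavy at $t$, then it covers more than $1/8$ of $V\times[\ell]$.
\end{lemma}
\begin{proof}
Fix $u\in V$ and a tree vertex $\alpha$. A leaf $t\in I_\alpha$ is \emph{free in $\alpha$} if no given suspension whose node has level at least $f(\alpha)$ covers $(u,t)$. For $t\in I_\alpha$, consider the leaves $t'\ge t$ that are free in $\alpha$. Let $\phi_\alpha(t)$ be the largest number of marks of $u$ on the path from $\alpha$ to such a leaf, not counting $\alpha$. Put $\phi_\alpha(t)=-1$ if there is no such leaf.

The function $\phi_\alpha$ is nonincreasing in $t$. It depends on $u$ only through the letters at proper descendants of $\alpha$ and at positions $\beta$ with $f(\beta)>f(\alpha)$. All these positions come after $\alpha$ in preorder.

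Choose $(u,t)$ uniformly, and let $\gamma$ be the probability that it is covered. Let $\alpha_0,\dots,\alpha_d$ be the path from the root to $t$. For $h\in[d]$, let $M_h$ be the event that $u$ has a mark at $\alpha_h$, and let $G_h$ be the event
\[
 \phi_{\alpha_{h-1}}(t)=\phi_{\alpha_h}(t)\in\{0,\dots,m-1\}.
\]

\emph{Uncovered pairs.}
Suppose $(u,t)$ is uncovered, and let $t'\ge t$ be free in $\alpha_h$, where $0\le h\le d$. A suspension covering $(u,t')$ would have its node at a level below $f(\alpha_h)\le t$, and would also cover $(u,t)$. Hence $(u,t')$ is uncovered. In particular, $u$ is not heavy at $t'$, and $t'$ is free in every ancestor of $\alpha_h$. It follows that
\[
 \phi_{\alpha_0}(t)\le m-1,\qquad
 \phi_{\alpha_{h-1}}(t)\ge\phi_{\alpha_h}(t)+\ind[M_h]\quad(h\in[d]),\qquad
 \phi_{\alpha_d}(t)=0.
\]
So for an uncovered pair, $G_h$ holds for at least $d-m$ indices $h$, and $G_h\cap M_h$ holds for none. The number of marks on the stack has second moment at most two. By Cauchy--Schwarz,
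\begin{equation}\label{eq:two-sums}
 \frac1d\sum_h\Prob[G_h]\ge\frac34(1-\gamma),\qquad
 \sum_h\Prob[G_h\cap M_h]\le\sqrt{2\gamma}.
\end{equation}

\emph{Near independence.}
We claim that for every $h$,
\begin{equation}\label{eq:independent}
 \Bigl|\Prob[G_h\cap M_h]-\frac1d\Prob[G_h]\Bigr|\le\frac{2m+1}{q}\le\frac1{32d}.
\end{equation}
Condition on $\alpha_{h-1}=\alpha$, and divide the children of $\alpha$ into $q$ blocks of $q^2$ consecutive children. For a child $\beta$ and $j\in\{0,\dots,m-1\}$, let $g_{\beta,j}$ be the fraction of leaves in $I_\beta$ at which $\phi_\beta$ equals $j$. For a block $J$, define the following function of $u$:
\[
 W_{J,j}=\frac1{q^2}\sum_{\beta\in J}\Bigl(\ind[\beta\text{ is marked}]-\frac1d\Bigr)g_{\beta,j}.
\]
The letter at $\beta$ is independent of $g_{\beta,j}$ and the terms of all later siblings, taken jointly. The terms therefore have mean zero and are uncorrelated. This gives $\E W_{J,j}^2\le q^{-2}$, and so $\E|W_{J,j}|\le1/q$.

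For fixed $u$, the function $\min\{\phi_\alpha,m\}$ is nonincreasing and has at most $m+2$ values. It is nonconstant on the leaves of at most $m+1$ blocks. On any other block $J$, the average of $(\ind[M_h]-1/d)\ind[G_h]$ over the leaves is zero or one of the numbers $W_{J,j}$. Its absolute value is at most $\sum_j|W_{J,j}|$. Averaging over the blocks and over $u$ proves~\eqref{eq:independent}.

Combining \eqref{eq:two-sums} and \eqref{eq:independent} gives $\frac34(1-\gamma)-\frac1{32}\le\sqrt{2\gamma}$. If $\gamma\le1/8$, the left side is at least $5/8$ and the right side is at most $1/2$.
\end{proof}

\begin{corollary}\label{cor:heavy}
Let $\calQ$ refine $\calR$, with $\loss(\calQ)\le1/512$. Then for some $t\in[\ell]$ there are clusters $C\in\calQ_t$ and $S\in\calR_t$ with $C\subseteq S$, such that $|C|>3|S|/4$ and more than $|S|/(16\ell)$ vertices of $C$ are heavy at $t$.
\end{corollary}
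\begin{proof}
The suspensions from Lemma~\ref{lem:to-suspension} cover at most $1/64$ of $V\times[\ell]$. Call a node $(S,t)$ \emph{weak} if its core has at most $3|S|/4$ vertices. For each weak node, add the suspensions $(A,t-1,t)$ of all its children. At least a quarter of $S\times\{t\}$ was already covered, so the covered fraction rises to at most $1/16$.

Suppose the conclusion fails. The core of each remaining node $(S,t)$ with $t\ge1$ lies in one cluster of $\calQ_t$, and hence has at most $|S|/(16\ell)$ vertices that are heavy at $t$. Over all levels, there are at most $n/16$ such vertices $u$. Add $(\{u\},0,\ell)$ for each of them. All heavy pairs are now covered, while the covered fraction is at most $1/8$. This contradicts Lemma~\ref{lem:heavy}.
\end{proof}

In both instances below, $H_t$ includes all pairs separated by $\calR_t$, and $E_t^+$ is the complement of $H_t$. Every feasible hierarchy $\calQ$ then refines $\calR$ and satisfies
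\begin{equation}\label{eq:offset}
 \cost(\calQ)=\loss(\calQ)-\kappa,\qquad
 \kappa=\sum_t\delta_t\,\bigl|\{uv\in H_t:u\sim_{\calR_t}v\}\bigr|.
\end{equation}

\subsection{The integrality gap}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Use Definition~\ref{def:words} with one tag and $|\Sigma|=d$. Let $\Delta_t(u,v)$ count the positions on the stack of $t$ that are marked in exactly one of $u,v$. Put
\[
 x^t_{uv}=\begin{cases}\min\{1,\Delta_t(u,v)/(m-1)\},&u\sim_{\calR_t}v,\\ 1,&\text{otherwise},\end{cases}
 \qquad H_t=\{uv:x^t_{uv}=1\}.
\]
Each $x^t$ satisfies the triangle inequality. Suppose $u\sim_{\calR_t}v$, and let $\alpha$ be a position on the stack of $t+1$ at which they differ. Then $f(\alpha)\le t$, so $\alpha$ is also on the stack of $t$. Thus $x^{t+1}\le x^t$, and $x$ is feasible.

Two random vertices of a level-$t$ cluster have $\E\Delta_t\le2$. Hence
\[
 \sum_t\delta_t\sum_{uv:\,u\sim_{\calR_t}v}x^t_{uv}\le\frac1{m-1}.
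\]
This bounds both the LP value and $\kappa$.

By Markov's inequality, at least half of the vertices of any $S\in\calR_t$ have at most one mark on the stack of $t$. A cluster $C$ as in Corollary~\ref{cor:heavy} would contain such a vertex and a heavy vertex, and these two form a cannot-link. Every feasible hierarchy therefore has loss above $1/512$. By~\eqref{eq:offset}, the gap is at least $(m-1)/512-1$. Finally, $d^{\ell}\le n\le d^{2\ell}$, so $\log\log n=\Theta(m\log m)$.
\end{proof}

\subsection{The reduction}

We use Manurangsi's hardness theorem for balanced bicliques, stated for the bipartite complement. The \emph{density} of a subset is its size divided by the size of the ambient set.

\begin{theorem}[\cite{manurangsi}]\label{thm:biclique}
Assume the SSEH. For every $\varepsilon>0$, given a bipartite graph with sides $X,Y$ of equal size, it is NP-hard to distinguish the following cases.
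\begin{description}
\item[Yes:] Some $A\subseteq X$ and $B\subseteq Y$, both of density at least $1/2-\varepsilon$, have no edge between them.
\item[No:] Every $A\subseteq X$ and $B\subseteq Y$, both of density at least $\varepsilon$, have an edge between them.
\end{description}
\end{theorem}

Call tuples in $X^k$ and $Y^k$ \emph{adjacent} if they are adjacent in every coordinate, and write $N(\cdot)$ for the neighborhood.

\begin{lemma}\label{lem:tensor}
In the No case, if $Z\subseteq X^k$ has density at least $k\varepsilon$, then $N(Z)$ has density at least $1-k\varepsilon$.
\end{lemma}
\begin{proof}
For $k=1$, this is the No condition. For $k>1$, let $Z_1$ be the set of first coordinates whose fiber in $Z$ has density at least $(k-1)\varepsilon$. It has density at least $\varepsilon$, so $N(Z_1)$ has density at least $1-\varepsilon$. By induction, the fiber of $N(Z)$ over each element of $N(Z_1)$ has density at least $1-(k-1)\varepsilon$.
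\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Fix an integer $r\ge1$, let $m=r2^{r+1}$, and take $d,\ell$ from Definition~\ref{def:words}. Put $\varepsilon=1/(16\ell\,2^drm)$, and take a graph from Theorem~\ref{thm:biclique}. Use
\[
 \Theta=(X^r)^m,\qquad \Sigma=[d]\times Y^r .
\]
A letter is marked if its first component is $1$; its second component is its \emph{label}.

Say that $u$ \emph{blocks} $v$ at level $t$ if $v$ has $m$ marked positions on the stack of $t$ whose labels, listed by depth, form a tuple adjacent to the tag of $u$. Let $H_t$ contain all pairs separated by $\calR_t$. Add every pair that is joined by $\calR_t$ and separated by $\calR_{t-1}$, and in which one vertex blocks the other at level $t$. All pairs of $H_{t+1}$ are separated by $\calR_t$, so $H_{t+1}\subseteq H_t$. For fixed $r$, the construction takes polynomial time.

\emph{Completeness.}
Let $A,B$ be as in the Yes case. Since $\varepsilon\le1/(4r)$, the set $A^r$ has density at least $2^{-r-1}$, and $K=(Y\setminus B)^r$ has density at most $2^{1-r}$. Note that $N(A^r)\subseteq K$. Call a tag \emph{bad} if none of its $m$ entries lies in $A^r$. Bad tags have density at most $\exp(-m2^{-r-1})\le2^{-r}$.

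Choose the following suspensions.
\begin{itemize}
\item For each vertex $u$ with a bad tag, take $(\{u\},0,\ell)$.
\item For each position $\alpha$, the vertices of a cluster $S\in\calR_{f(\alpha)-1}$ share their letter at $\alpha$. If this letter is marked and has its label in $K$, take $(S,f(\alpha)-1,\max I_\alpha)$.
\end{itemize}
Their total price is at most
\[
 2^{-r}+\sum_\alpha\frac{|I_\alpha|}{\ell}\cdot\frac{2^{1-r}}d=3\cdot2^{-r}.
\]
Suppose $u$ blocks $v$ at level $t$. If the tag of $u$ is bad, then $(u,t)$ is covered. Otherwise, some marked position of $v$ on the stack of $t$ has its label in $K$, and $(v,t)$ is covered. Thus \eqref{eq:cover} holds. Lemma~\ref{lem:to-refinement} and \eqref{eq:offset} give $\OPT+\kappa\le3\cdot2^{-r}$.

\emph{Soundness.}
In the No case, suppose a feasible hierarchy has loss at most $1/512$, and take $t,C,S$ from Corollary~\ref{cor:heavy}. Let $Z$ be the set of tags that occur in $C$ in at least two different clusters of $\calR_{t-1}$.

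The vertices of $S$ with a given tag are spread evenly over at least two clusters of $\calR_{t-1}$, because the leaf $t$ is a position with $f(t)=t$. For a tag outside $Z$, at most half of these vertices lie in $C$. Since $|C|>3|S|/4$, the density of $Z$ exceeds $1/2$. By Lemma~\ref{lem:tensor}, $N(Z)$ has density at least $1-rm\varepsilon$.

Let $v\in C$ be heavy at $t$, and choose $m$ of its marked stack positions. Their label tuple is not in $N(Z)$. Otherwise, some $u\in C\setminus\calR_{t-1}(v)$ would block $v$, and $C$ would contain a pair of $H_t$. There are at most $2^d$ choices of positions, and for each choice the label tuple is uniform over $S$. Hence $C$ has at most $2^drm\varepsilon|S|=|S|/(16\ell)$ heavy vertices, a contradiction. We conclude that $\OPT+\kappa>1/512$.

\emph{The ratio.}
The number $\kappa$ can be computed from the instance. If $\kappa>3\cdot2^{-r}$, the graph is not a Yes instance. Otherwise, the optimum is at most $3\cdot2^{-r}$ in the Yes case and exceeds $1/512-3\cdot2^{-r}$ in the No case. An approximation within $2^r/1536-1$ thus distinguishes the two cases.

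The construction has $2^{O(m\log m)}=2^{O(r^22^r)}$ levels. Given a large bound $\ell$ on the number of levels, the largest admissible $r$ satisfies $2^r=\Omega(\log\ell/(\log\log\ell)^2)$.
\end{proof}

\section{Concluding remarks}\label{sec:remarks}

\paragraph{Must-links.}
For one level, Cao and Xu~\cite{cao-xu} remove must-links at an arbitrarily small loss in the ratio. With two weighted levels, must-links change the problem. A must-link at level $t$ requires its endpoints to share a cluster of $\calP_t$.

\begin{proposition}\label{prop:must}
If two-level instances with must-links and cannot-links have a polynomial-time $\rho$-approximation for a constant $\rho$, then so does unweighted multicut.
\end{proposition}
\begin{proof}
Take a multicut instance without isolated vertices. Create a vertex $(v,e)$ for each edge $e$ and each endpoint $v$ of $e$. Level one has weight one, and its only positive pairs join the two vertices created for the same edge. Level two has weight zero. It has must-links among the copies of each original vertex, and cannot-links between the copies of the endpoints of each demand.

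A feasible $\calP_2$ corresponds to a partition of the original vertices that separates all demands. Given $\calP_2$, the best $\calP_1$ keeps every positive pair that $\calP_2$ keeps and joins nothing else. Its cost is the number of cut edges.
\end{proof}

Under the Unique Games Conjecture, multicut has no constant-factor approximation~\cite{chawla}. Theorem~\ref{thm:main} gives a constant for two levels, so under that conjecture it cannot be extended to must-links.

\paragraph{Remaining gaps.}
Our bounds in terms of $\ell$ differ by a factor $O((\log\log\ell)^2)$, and the lower bound depends on the SSEH through Theorem~\ref{thm:biclique}. It also uses level weights whose ratios grow polynomially with $n$. It says nothing about a fixed number of equally weighted levels.

In terms of $n$, Theorem~\ref{thm:hard} excludes only constant ratios. We have not proved hardness of order $\log\log n$. Moreover, Theorem~\ref{thm:main} compares its output with the integral optimum, so it does not show that the gap in Theorem~\ref{thm:gap} is nearly tight. Finally, we have no reason to think that $12$ is the best ratio attainable by linkage.

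\end{document}
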